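# Optimal $k$-Leader Selection for Convergence Rate in Rings with Second-Neighbor Links: A Quasi-Polynomial Algorithm and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the choice of $k$ leaders that exactly maximize the convergence rate of a weighted consensus network with $n$ agents. Patterson, McGlohon, and Dyagilev solved this problem in polynomial time for paths and rings. We ask whether their result survives when agents may also be linked to the agents two positions away. For paths it does. For rings, we give an algorithm with running time $n^{O(\log k)}$, up to a polynomial in the bit length of the weights, and we prove that the problem is W[1]-hard in $k$. Hence no polynomial-time algorithm exists unless FPT = W[1]. Under the Satisfiability Hypothesis, the exponent cannot be reduced to $O((\log k)^{1-\varepsilon})$ for any $\varepsilon>0$, and the problem is neither in P nor NP-hard. These lower bounds hold for planar networks of maximum degree three with integer weights of $O(\log k\log n)$ bits. We also show, without any hypothesis, that varying four link weights can force $n^{\Omega(\log k)}$ different optimal leader sets.

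## I. Introduction

We examine how far exact algorithms for leader selection extend beyond path and ring graphs. In a leader-follower consensus system, the *leaders* hold a common reference value, and each *follower* moves its state toward those of its neighbors. The rate of convergence is the smallest eigenvalue of the matrix obtained by deleting the leaders' rows and columns from the Laplacian. The *$k$-leader selection problem for fast convergence* asks for at most $k$ leaders that maximize this rate.

Bounds on this eigenvalue appear in [2], [3]. Patterson, McGlohon, and Dyagilev [1] gave exact algorithms using $O(n^3)$ operations on weighted paths and $O(kn^3)$ operations on weighted rings. They treat a ring as $n$ path problems, one for each choice of a first leader. Zhou, Wang, Li, and Zhang [4] later proved NP-hardness in general graphs. Their reduction is from vertex cover on the same graph, so it gives no hardness for networks of bounded treewidth. For the related total-variance objective, an approximation scheme on such networks is given in [5].

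In this work, we keep the agents on a line or a circle and increase the communication range from one position to two. This models, for example, a perimeter patrol in which each vehicle senses two vehicles on either side, or a patrol with two concentric lanes. We obtain the following results for exact optimization.

1. Range-two paths can be solved in polynomial time (Theorem 1).
2. For $k\ge2$, range-two rings can be solved in time $n^{O(\log k)}$, up to a polynomial in the bit length of the weights (Theorem 2).
3. Range-two rings admit no $f(k)n^{O(1)}$ algorithm unless FPT = W[1]. Under the Satisfiability Hypothesis, they admit no $n^{O((\log n)^{1-\varepsilon})}$ algorithm (Theorem 3).
4. There are $n^{\Omega(\log k)}$ weightings of one range-two ring that differ in only four links, no two of which share an optimal leader set (Theorem 4).

The third item is the main result. Under either assumption, no method extends the polynomial ring algorithm of [1] to range two, even though the corresponding path problem stays easy. To our knowledge, this is the first hardness result for this problem on networks of bounded treewidth.

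Our methods draw on work on parametric shortest paths. The ring algorithm uses Gusfield's halving argument [9], applied to compositions of monotone maps like those in time-dependent routing [10]. The recursion in Section IV-A is modeled on the constructions of Carstensen [11] and of Mulmuley and Shah [12]. It uses quadratic step costs, as does the planar construction of Gajjar and Radhakrishnan [13]. Those papers count the breakpoints of a parametric cost. Here the recursion encodes a clique instance, and a perturbation argument realizes its objective as a convergence rate.

Section II states the model and the complexity assumptions. Section III gives the algorithms, Section IV the lower bounds, and Section V the unconditional example. Section VI concludes.

## II. Problem Formulation

### A. System Model

The agents are $V=\{1,\dots,n\}$, with $n\ge5$ and link weights $W_{ij}=W_{ji}\ge0$. A weight of zero means that the link is absent. We study three classes of networks.

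- In a *range-two path*, $W_{ij}=0$ whenever $|i-j|>2$.
- In a *range-two ring*, $W_{ij}=0$ whenever the cyclic distance between $i$ and $j$ exceeds two.
- A *two-lane ring* is a range-two ring with $n$ even, in which all links of length two are present and no two links of length one share a node.

A two-lane ring consists of two concentric cycles joined by rungs. It is planar, has maximum degree at most three, and has treewidth at most four.

The leaders $S\subset V$ hold a common constant state. Each follower obeys
$$\dot x_i=-\sum_jW_{ij}(x_i-x_j).$$
Let $L$ be the weighted Laplacian, and let $L_{ff}$ be its principal submatrix on $V\setminus S$. The convergence rate is $C(S)=\lambda_{\min}(L_{ff})$.

### B. Leader Selection Problem

**Problem Statement 1.** Given integer weights of at most $\nu$ bits and an integer $1\le k<n$,
$$\text{maximize } C(S)\quad\text{subject to } |S|\le k.$$

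By eigenvalue interlacing, some optimal set has exactly $k$ elements. The *threshold problem* asks, for a rational $\lambda$, for such a set with $C(S)>\lambda$, if one exists. The appendix solves Problem 1 exactly with polynomially many threshold problems.

### C. Complexity Assumptions

Deciding whether a graph has a clique of size $m$ is W[1]-complete with parameter $m$ [14]. The assumption FPT $\ne$ W[1] therefore says that this cannot be done on $N$-vertex graphs in time $f(m)N^{O(1)}$ for any computable $f$.

The *Satisfiability Hypothesis* (SH) goes back to Stearns and Hunt [6]. We use the form stated in [8]: for no fixed $\varepsilon>0$ can satisfiability of CNF formulas of length $\ell$ be decided deterministically in time $O(2^{\ell^{1-\varepsilon}})$. We do not assume the Exponential Time Hypothesis, since subexponential algorithms for 3-SAT have been reported. Those algorithms do not contradict SH; see [7], [8].

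## III. Optimal Leader Selection for Fast Convergence

As in [1], we represent leader sets by paths in a digraph. A link may now pass over a leader, so each edge of the digraph carries a function instead of a number.

### A. Decomposition into Segments

Fix a range-two ring and a threshold $\lambda$. Read node indices modulo $n$, and set $A=L-\lambda I$ and $b_u=W_{u-1,u+1}$. For $u<v<u+n$, let $A_{(u,v)}$ be the principal submatrix on the *segment* $u+1,\dots,v-1$. For $x\ge0$ and $y>0$, define
$$K_{uv}(x,y)=A_{(u,v)}-b_ux\,\mathbf e_{u+1}\mathbf e_{u+1}^T-\frac{b_v}{y}\,\mathbf e_{v-1}\mathbf e_{v-1}^T,$$
where $\mathbf e_i$ is a coordinate vector. For an empty segment, this matrix is empty and counts as positive definite.

**Proposition 1.** Let $S=\{u_1<\dots<u_k\}$ with $2\le k<n$, and put $u_{k+1}=u_1+n$. Then $C(S)>\lambda$ if and only if there are $x_1,\dots,x_k>0$, with $x_{k+1}=x_1$, such that every $K_i=K_{u_iu_{i+1}}(x_i,x_{i+1})$ is positive definite.

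*Proof.* A link between different segments must join $u_i-1$ to $u_i+1$ for some $i$. Let $\phi$ vanish on $S$, and let $\phi^{(i)}$ be its restriction to the $i$th segment. Then
$$\phi^TA\phi=\sum_i(\phi^{(i)})^TK_i\phi^{(i)}+\sum_ib_{u_i}\Big(\sqrt{x_i}\,\phi_{u_i+1}-\frac{\phi_{u_i-1}}{\sqrt{x_i}}\Big)^2.$$
This proves sufficiency.

Conversely, suppose that $A_{ff}=L_{ff}-\lambda I$ is positive definite. Its off-diagonal entries are nonpositive, so its inverse is entrywise nonnegative [15]. Hence $\phi=A_{ff}^{-1}\mathbf 1$ is positive. Extend $\phi$ to $S$ by a positive value small enough that $A\phi$ remains positive at every follower.

Put $x_i=\phi_{u_i-1}/\phi_{u_i+1}$. Each entry of $K_i\phi^{(i)}$ is then the corresponding entry of $A\phi$ with some nonpositive terms omitted, so it is positive. Multiplying $K_i$ on both sides by $\operatorname{diag}(\phi^{(i)})$ therefore gives a strictly diagonally dominant symmetric matrix with positive diagonal. Thus $K_i\succ0$. ∎

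For $y>0$, we have $K_{uv}(x,y)\succ0$ exactly when $y>g_{uv}(x)$, where $g_{uv}$ is as follows. It is $0$ if the segment is empty, and $\infty$ if $A_{(u,v)}$ is not positive definite. Otherwise, let $\alpha$ and $\beta$ be the first and last diagonal entries of $A_{(u,v)}^{-1}$, and let $\gamma$ be its upper right entry. The Sherman–Morrison formula gives
$$g_{uv}(x)=\begin{cases}b_v\Big(\beta+\dfrac{b_u\gamma^2x}{1-b_u\alpha x}\Big),& b_u\alpha x<1,\\ \infty,&\text{otherwise.}\end{cases}$$
In all cases we set $g_{uv}(\infty)=\infty$.

Call a nondecreasing map of $[0,\infty]$ into itself *simple* if it is finite and fractional-linear on some interval $[0,\xi)$ and infinite on $[\xi,\infty]$. Each $g_{uv}$ is simple, and so is any composition of simple maps.

Let $\overline G$ be the digraph on the integers with an edge $(u,v)$ whenever $0<v-u<n$. For a path $\pi$, let $g_\pi$ apply the maps of its edges in order. For paths with $O(n)$ edges, the coefficients of $g_\pi$ and its cutoff $\xi$, if finite, are rationals of polynomial bit length.

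**Proposition 2.** Let $S$ be as in Proposition 1, and let $\pi=(u_1,\dots,u_{k+1})$. Then $C(S)>\lambda$ if and only if $g_\pi(x)<x$ for some $x\in(0,\infty)$.

*Proof.* The condition in Proposition 1 is $x_{i+1}>g_{u_iu_{i+1}}(x_i)$ for all $i$. By monotonicity, it implies $g_\pi(x_1)<x_1$.

Conversely, suppose $g_\pi(x_1)<x_1$, and put $x_{i+1}=g_{u_iu_{i+1}}(x_i)+\delta$ for $i<k$. Each map is continuous on its interval $[0,\xi)$. Hence the last inequality, $x_1>g_{u_ku_{k+1}}(x_k)$, also holds for small $\delta>0$. ∎

### B. Optimal $k$-Leader Selection for a Range-Two Path

**Theorem 1.** On range-two paths, Problem 1 can be solved in time polynomial in $n$ and $\nu$.

*Proof.* Add two isolated nodes, $n+1$ and $n+2\equiv0$, and make both of them leaders. This gives a range-two ring with an empty last segment. By Proposition 2, the threshold problem asks for a path $\pi$ from $0$ to $n+1$ with $k+1$ edges and $g_\pi(0)<\infty$.

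Since the maps are nondecreasing, the Bellman–Ford recursion
$$d_h(v)=\min_{0\le u<v}g_{uv}(d_{h-1}(u))$$
computes the least value of $g_\pi(0)$ over all $h$-edge paths from $0$ to $v$. Here $d_0(0)=0$, and $d_0(v)=\infty$ for $v>0$. Recording predecessors recovers the leader set. ∎

### C. Optimal $k$-Leader Selection for a Range-Two Ring

On a ring, fixing one leader leaves the value $x$ in Proposition 2 unknown. We therefore compute entire functions. For $1\le u<v\le2n$, let $E^h_{uv}$ be the pointwise minimum of $g_\pi$ over the $h$-edge paths from $u$ to $v$, omitting pairs with no such path. Monotonicity gives
$$E^{h+h'}_{uv}=\min_w\,E^{h'}_{wv}\circ E^h_{uw}.\tag{1}$$
We store each function as a partition of $[0,\infty]$ into intervals, with single points allowed. Each interval is labeled by a path that attains the minimum throughout it.

The algorithm computes $E^k_{u,u+n}$ for $u=1,\dots,n$ from (1), always splitting the number of edges as evenly as possible. It then tests each interval for a point with $g_\pi(x)<x$.

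**Theorem 2.** On range-two rings with $k\ge2$, Problem 1 can be solved in time $n^{O(\log k)}\nu^{O(1)}$.

*Proof.* Correctness follows from Proposition 2. To bound the running time, suppose that each function on the right of (1) has at most $p$ intervals. The preimage of an interval under a nondecreasing map is an interval. Hence each composition needs at most $2p$ intervals, and the common refinement over all $w$ has at most $4np$.

On each of these intervals we minimize at most $2n$ simple maps. Two distinct fractional-linear functions agree at no more than two points. Cutting at these points and at the cutoffs leaves $O(n^2)$ subintervals, on each of which the order of the maps is fixed. The left side of (1) thus has $O(n^3p)$ intervals.

The recursion has $\lceil\log_2k\rceil$ levels, with at most two values of $h$ per level. The total number of intervals is therefore $n^{O(\log k)}$.

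Every finite endpoint arises from a rational number or a root of a quadratic by at most $\lceil\log_2k\rceil$ inverse fractional-linear maps. It is therefore algebraic of degree at most two and has polynomial bit length. Each comparison, and each final test of a quadratic inequality, can be done exactly in polynomial time. ∎

## IV. Lower Bounds for Leader Selection in Rings

We reduce the clique problem to leader selection in three steps. The first produces a quadratic program on a chain of integer variables. The second converts it to the minimization of a weighted variance. The third builds a two-lane ring whose convergence rate measures that variance.

When a bound $U\ge2$ has been specified, $O_U(y)$ denotes a quantity of magnitude at most $U^c|y|$, for an absolute constant $c$.

### A. From Cliques to Chain Programs

A *chain program* of length $M$ has variables $s_1,\dots,s_M$ with finite nonempty domains $D_i\subset\mathbb Z$. Its objective is
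$$F(s)=\sum_{i=1}^Mf_i(s_i)+\sum_{i=1}^{M-1}\rho_i(s_{i+1}-s_i)^2-P(s)^2,\qquad P(s)=\sum_{i=1}^Md_is_i.$$
The $f_i$ are integer-valued tables, the $d_i$ are integers, and the $\rho_i$ are positive integers. We require $D_1=D_M=\{0\}$ and $f_1(0)=f_M(0)=0$. We call $s_{i+1}-s_i$ the *increment* of step $i$.

**Proposition 3.** Let $H$ be a graph with $N$ vertices, and let $m\ge2$. In time $2^{O(m)}N^{O(1)}$, one can construct a chain program with the following properties.

- Its length is the even number $3^m(3m(m-1)+2)$.
- Its domains lie in $\{0,\dots,B\}$, where $B=2(m+2)N^3$, and all its data have magnitude at most $(2^mN)^{O(m)}$.
- $F\ge0$, and the zeros of $F$ correspond bijectively to the ordered $m$-cliques of $H$.
- Distinct zeros have distinct values of $P$.

*Proof.* During the construction, a step may carry a *tag* $j\in\{1,\dots,m\}$. An assignment is *consistent* if steps with the same tag have the same increment. We first encode cliques by consistent assignments and then remove the tags one at a time.

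*The initial program.* Give vertex $v\in\{0,\dots,N-1\}$ the label $v+2Nv^2<2N^3$, and let $\mathcal A$ be the set of labels. The sum of two labels determines $v+v'$ and $v^2+v'^2$, and hence the unordered pair $\{v,v'\}$.

For each ordered pair $j\ne j'$, form a block of four variables with domains
$$\{0\},\quad\mathcal A,\quad\mathcal A+\mathcal A,\quad\{0\}.$$
Tag its first step $j$ and its second step $j'$. Give its third variable the table
$$f(a+a')=\chi(a,a')-a^2-a'^2-(a+a')^2,$$
where $\chi(a,a')$ is $0$ if the labels belong to adjacent vertices and $1$ otherwise.

Concatenate the blocks, identifying their end variables, and append one more variable with domain $\{0\}$. Set all other tables and all $d_i$ to zero, and all $\rho_i$ to one. The length is $3m(m-1)+2$.

Consistent assignments correspond to tuples $(a_1,\dots,a_m)\in\mathcal A^m$, and on them $F=\sum_{j\ne j'}\chi(a_j,a_{j'})$. The following invariant therefore holds.

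> $F\ge0$ on consistent assignments, and the consistent zeros correspond bijectively to ordered cliques $(a_1,\dots,a_m)$. At such a zero, every step with tag $j$ has increment $a_j$, and the value of $P$ determines $a_j$ for every tag already removed.

*Removing tag $j$.* Let the current length be $M$. Let $\Gamma\ge1$ be an integer with $|d_i|\le\Gamma$ and $|f_i|,\rho_i\le\Gamma^2$ for all $i$.

Replace each $s_i$ by three consecutive variables $s_i,s_i',s_i''$, with domains $D_i$, $D_i+\mathcal A$, and $D_i$. Old step $i$ now runs from $s_i''$ to $s_{i+1}$, and it keeps its tag unless that tag is $j$. Over all $m$ rounds, the domains remain within $\{0,\dots,B\}$.

Let $\Delta_1,\dots,\Delta_r$ list the increments of the steps that had tag $j$, together with all differences $s_i'-s_i$ and $s_i'-s_i''$. Then $r\le3M$. Put $\kappa=16M^2B^2\Gamma$, and define
$$P'=P+\kappa\sum_p\Delta_p,$$
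$$F'=\sum_if_i(s_i)+\sum_{i<M}\rho_i(s_{i+1}-s_i'')^2+\kappa^2r\sum_p\Delta_p^2+2\kappa r\sum_id_is_i(s_i'-s_i)-P'^2.$$
The identity $2s(s'-s)=s'^2-s^2-(s'-s)^2$ puts $F'$ in the form of a chain program. The new steps have coefficients $\kappa r(\kappa-d_i)$ and $\kappa^2r$, which are positive.

Expanding $P'^2$ gives
$$F'=F^\circ+\kappa^2\sum_{p<p'}(\Delta_p-\Delta_{p'})^2+2\kappa\sum_id_is_i\sum_p(s_i'-s_i-\Delta_p),\tag{2}$$
where $F^\circ=\sum_if_i(s_i)+\sum_{i<M}\rho_i(s_{i+1}-s_i'')^2-P^2$. We have $|F^\circ|\le3M^2B^2\Gamma^2$. If the integers $\Delta_p$ are not all equal, (2) yields
$$F'\ge\kappa^2-12\kappa M^2B^2\Gamma-3M^2B^2\Gamma^2\ge1.$$
If they are all equal, then $s_i''=s_i$ for every $i$, the assignment $s$ respects tag $j$, and $F'=F(s)$. Conversely, each old consistent zero extends to exactly one new consistent zero, namely by $s_i'=s_i+a_j$ and $s_i''=s_i$.

At such a zero, $P'=P+\kappa ra_j$ with $|P|\le MB\Gamma<\kappa/2$. Thus $P'$ determines both $a_j$ and $P$, and the invariant is preserved.

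Each round triples the length and multiplies $\Gamma$ by at most $(MB)^{O(1)}=(2^mN)^{O(1)}$. Initially $\Gamma=O(B)$. After $m$ rounds no tags remain, so every assignment is consistent and the proposition follows. ∎

### B. From Chain Programs to Variance Minimization

A *variance instance* consists of finite nonempty sets $T_1,\dots,T_k\subset\mathbb Q$ and rational weights $\omega_1,\dots,\omega_k\ge1$, with indices modulo $k$. A *choice* is a vector $t\in\prod_jT_j$. Writing $e_j=t_j+t_{j+1}$, define
$$Q(t)=\min_{x\in\mathbb R}\sum_j\omega_j(e_j-x)^2=\sum_j\omega_je_j^2-\frac{(\sum_j\omega_je_j)^2}{\sum_j\omega_j}.\tag{3}$$

**Proposition 4.** Suppose that $U\ge2$ bounds the length $M$ of a chain program and the magnitudes of its data and domain elements. In time polynomial in the size of the program and in $\log U$, one can construct a variance instance with $k=2M$, a rational $\zeta$, and an injection $s\mapsto t(s)$ from assignments to choices, such that
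$$|Q(t(s))-\zeta-F(s)|\le\tfrac14,$$
and $Q(t)\ge\zeta+1$ for every other choice. Moreover, $|T_{2i-1}|=|T_{2i}|=|D_i|$, and all numbers produced are $O_U(1)$.

*Proof.* Let $h$ be an integer of order $U^c$, for a sufficiently large constant $c$. Define
$$\theta_i(s)=h^{-2}Md_is+h^{-3}\big(f_i(s)-Md_i^2s^2\big),$$
$$T_{2i-1}=\{-s:s\in D_i\},\qquad T_{2i}=\{s+\theta_i(s):s\in D_i\},$$
$$\omega_{2i-1}=h^4/M,\qquad\omega_{2i}=\rho_i,$$
with $\rho_M=1$. We have $|\theta_i|<1/2$ on $D_i$, and $T_1=T_2=T_k=\{0\}$. In particular, $e_1=e_k=0$ for every choice.

We first analyze $Q+\psi$, where $\psi$ is the linear function
$$\psi(t)=\sum_{i=1}^M\big(h^3e_{2i-1}+hMd_it_{2i-1}\big).$$
Every choice has the form $t_{2i-1}=-s_i$ and $t_{2i}=\hat s_i+\theta_i(\hat s_i)$, for two assignments $s$ and $\hat s$.

Suppose that $\hat s_i\ne s_i$ for some $i$. Then $|e_{2i-1}|\ge1/2$. Since $e_1=0$, the first expression in (3) gives $Q\ge h^4/(8M)$. As $\psi=O_U(h^3)$, we obtain $Q+\psi\ge1$.

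Now suppose that $\hat s=s$, and call this choice $t(s)$. Then $e_{2i-1}=\theta_i(s_i)$, and $e_{2i}=s_i-s_{i+1}+\theta_i(s_i)$ for $i<M$. Consequently,
$$\begin{aligned}
\psi&=\sum_if_i(s_i)-M\sum_id_i^2s_i^2,\\
\sum_j\omega_je_j^2&=M\sum_id_i^2s_i^2+\sum_{i<M}\rho_i(s_{i+1}-s_i)^2+O_U(h^{-1}),\\
\sum_j\omega_je_j&=h^2P(s)+O_U(h),\\
\sum_j\omega_j&=h^4+O_U(1).
\end{aligned}$$
By (3), $Q+\psi=F(s)+O_U(h^{-1})$. The error is at most $1/4$ by the choice of $h$.

It remains to absorb $\psi$ by completing the square. On the subspace $t_1=t_2=0$, we have $e_1=0$ and $\max_j|e_j|\ge\|t\|_\infty/k$. Hence $Q(t)\ge\|t\|_\infty^2/(2k^2)$ there. Solving a linear system gives the unique $\tau$ in this subspace for which
$$Q(t+\tau)=Q(t)+\psi(t)+Q(\tau)$$
throughout the subspace. Taking $t=\tau$ gives $Q(\tau)=\psi(\tau)/2$, which together with the lower bound on $Q$ implies $\|\tau\|_\infty=O_U(1)$. Translate each $T_j$ by $\tau_j$, translate $t(s)$ by $\tau$, and set $\zeta=Q(\tau)$. ∎

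### C. From Variance Minimization to a Two-Lane Ring

Take a variance instance with $k$ divisible by four. List each $T_j$ as $t_{j,1}\le\dots\le t_{j,q}$, repeating elements so that all lists have the same length $q\ge2$. Let $U$ bound $k$, $q$, all $\omega_j$, and all $|t_{j,p}|$. Let $0<\eta\le U^{-c}$, for a sufficiently large constant $c$.

Put $c_j=1$ for $j\equiv1,2\pmod4$, and $c_j=3$ otherwise. Then $c_{j-1}+c_{j+1}=4$ for every $j$.

Place $k$ blocks of $2q+1$ nodes around a circle. In block $j$, the $q+1$ odd positions form a path $X_j$, and the $q$ even positions form a path $Y_j$. We call these paths *parts*. They are joined as follows.

```
 --[ X(j-1) ]---[  Y(j)  ]---[ X(j+1) ]---[ Y(j+2) ]--
              \            /            \
 --[ Y(j-1) ]---[  X(j)  ]---[ Y(j+1) ]---[ X(j+2) ]--
```

We specify each link by its resistance, the reciprocal of its weight.

| Link | Resistance |
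|---|---|
| Consecutive nodes of $X_j$ | $\eta^4$ |
| Nodes $p$ and $p+1$ of $Y_j$ | $\eta^2(t_{j,p+1}-t_{j,p})/c_j^2+\eta^4$ |
| Last of $X_{j-1}$, first of $Y_j$ | $1/c_j+\eta^2t_{j,1}/c_j^2$ |
| Last of $Y_j$, first of $X_{j+1}$ | $1/c_j-\eta^2t_{j,q}/c_j^2$ |
| Last of $X_j$, first of $X_{j+1}$ | $\omega_j/\eta$ |

The first four rows give all links of length two, and the last row gives disjoint links of length one. The network is thus a two-lane ring.

Call a leader set *regular* if it consists of one node from each $Y_j$. It *encodes* the choice $t$ with $t_j=t_{j,p}$, where $p$ is the position of the leader in $Y_j$.

**Proposition 5.** If $|S|\le k$ and $S$ is not regular, then $C(S)\le3/(q+1)+O_U(\eta)$. If $S$ is regular and encodes $t$, then
$$C(S)=\frac4{q+1}-\frac{\eta^3Q(t)}{k(q+1)}+O_U(\eta^4).\tag{4}$$

*Proof.* *Sets that are not regular.* If a node set $Z$ contains no leader, the Rayleigh quotient of its indicator vector bounds $C(S)$ from above. This quotient is the total weight leaving $Z$ divided by $|Z|$. We use the following test sets.

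- For $c_j=1$, the set $Y_j$, with quotient $2/q+O_U(\eta)$.
- For $c_j=3$, the sets $X_{j-1}\cup Y_j$ and $Y_j\cup X_{j+1}$, each with quotient $4/(2q+1)+O_U(\eta)$.

Both leading terms are at most $3/(q+1)$. It therefore suffices to show that $S$ is regular if it meets every test set.

The sets $Y_j$ with $c_j=1$ and the sets $X_{j-1}\cup Y_j\cup X_{j+1}$ with $c_j=3$ partition $V$ into $k$ classes. Each class must then contain exactly one leader. When $c_j=3$, that leader lies in both test sets of its class, and so it lies in $Y_j$.

*Reduction to $k$ equations.* Let $S$ be regular, and put $\mu=C(S)$. The indicator vector of $X_1$ shows that $\mu=O_U(1)$. By the Perron–Frobenius theorem, $\mu$ has a nonnegative eigenvector $\phi$. Normalize it to have maximum one, and extend it by zero on $S$.

Regard $\phi$ as a voltage. The eigenvalue equation says that the net current leaving follower $i$ is $\mu\phi_i$. Links between different parts have weight $O_U(1)$, so they carry current $O_U(1)$. A link inside a part divides that part into two subpaths, at least one of which has no leader. Summing the equation over that subpath shows that this link also carries current $O_U(1)$.

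The resistances in the table now give
$$\phi=z_j+O_U(\eta^4)\ \text{ on }X_j,\qquad\phi=O_U(\eta^2)\ \text{ on }Y_j,$$
where $z_j$ is the maximum of $\phi$ on $X_j$. In particular, $\max_jz_j=1$.

The route from $X_{j\pm1}$ through $Y_j$ to its leader has total resistance
$$R_\pm=1/c_j\mp\eta^2t_j/c_j^2+O_U(\eta^4).$$
Let $J_\pm$ be the current on its first link. Along the route, the current changes by $O_U(\eta^2)$, and the links after the first have total resistance $O_U(\eta^2)$. Adding the voltage drops gives $z_{j\pm1}=J_\pm R_\pm+O_U(\eta^4)$. Hence
$$J_\pm=(c_j\pm\eta^2t_j)z_{j\pm1}+O_U(\eta^4).$$

Let $\Lambda$ be the Laplacian of the $k$-node ring in which link $(j,j+1)$ has weight $1/\omega_j$. Put
$$v_j=t_{j-1}-t_{j+1}=e_{j-1}-e_j,\qquad\sigma=(q+1)\mu-4.$$
Summing the eigenvalue equation over $X_j$, and using $c_{j-1}+c_{j+1}=4$, gives
$$\sigma z_j=\eta(\Lambda z)_j+\eta^2v_jz_j+O_U(\eta^4).\tag{5}$$
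Summing over $j$ gives
$$\sigma\sum_jz_j=\eta^2v^Tz+O_U(\eta^4).\tag{6}$$

*Solving the equations.* The smallest nonzero eigenvalue of $\Lambda$ is at least $1/(k^2U)$, so its pseudoinverse $\Lambda^+$ has norm $O_U(1)$.

Since $\sum_jz_j\ge1$, equation (6) gives $\sigma=O_U(\eta^2)$. Then (5) gives $\Lambda z=O_U(\eta)$, and so $z=\mathbf 1+O_U(\eta)$. Because $v^T\mathbf 1=0$, equation (6) improves to $\sigma=O_U(\eta^3)$. Returning to (5), we get $\Lambda z=-\eta v+O_U(\eta^2)$. Therefore
$$v^Tz=v^T\Lambda^+\Lambda z=-\eta\,v^T\Lambda^+v+O_U(\eta^2).$$
One more use of (6) yields
$$\sigma=-\frac{\eta^3}{k}\,v^T\Lambda^+v+O_U(\eta^4).$$

By Thomson's principle [16], $v^T\Lambda^+v$ is the least energy $\sum_j\omega_jI_j^2$ of a flow around the ring with $I_j-I_{j-1}=v_j$. These flows are exactly those of the form $I_j=x-e_j$, with $x\in\mathbb R$. Thus $v^T\Lambda^+v=Q(t)$, which proves (4). ∎

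### D. Hardness of Optimal $k$-Leader Selection

**Theorem 3.** Consider Problem 1 on two-lane rings with integer weights at most $n^{O(\log k)}$.

(a) The threshold problem is W[1]-hard with parameter $k$. Unless FPT = W[1], no algorithm finds an optimal leader set in time $f(k)n^{O(1)}$, for any computable $f$.

(b) Under SH, no deterministic algorithm finds one in time $n^{O((\log n)^{1-\varepsilon})}$, for any fixed $0<\varepsilon<1$. In particular, none runs in time $n^{O((\log k)^{1-\varepsilon})}$.

(c) An algorithm with running time $f(k)n^{o(\log k)}$ would decide $m$-clique on $N$-vertex graphs in time $f'(m)N^{o(m)}$, for some function $f'$.

The same statements hold for rings in which every link of length one or two has positive weight.

*Proof.* Given $(H,m)$, apply Propositions 3 and 4, and build the network of Section IV-C with $q=B+1$. Its parameters are
$$k=2\cdot3^m(3m(m-1)+2),\qquad n=k(2q+1)=2^{O(m)}N^3.$$
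Here $k$ is divisible by four. Since $n\ge2^mN$ and $m\le\log_2k$, the variance instance and $\zeta$ are bounded by an integer $U=(2^mN)^{O(m)}=n^{O(\log k)}$. Take $\eta=U^{-c}$ for a sufficiently large constant integer $c$, and put
$$\lambda=\frac4{q+1}-\frac{\eta^3(\zeta+1/2)}{k(q+1)}.$$

If $H$ has an $m$-clique, then some choice has $Q\le\zeta+1/4$. Otherwise, $F\ge1$ everywhere, and every choice has $Q\ge\zeta+3/4$. By Proposition 5, the optimal rate is above $\lambda$ in the first case and below it in the second. In both cases the margin is at least $\eta^3/(8k(q+1))$.

Round each weight up to a multiple of $\eta^4$. For the last claim of the theorem, also give weight $\eta^4$ to each absent link of length one. These changes alter $L$ by $O(\eta^4)$ in norm, so they alter each $C(S)$ by less than the margin. Multiplying the weights and $\lambda$ by $\eta^{-4}$ gives integer weights at most $\eta^{-8}=n^{O(\log k)}$.

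The reduction takes time $2^{O(m)}N^{O(1)}$, and $k=2^{O(m)}$ depends only on $m$. Given an optimal set, a positive definiteness test compares its rate with the threshold in polynomial time. This proves (a) and (c).

For (b), convert a CNF formula of length $\ell$ into an equisatisfiable 3-CNF formula with $O(\ell)$ clauses. Split the clauses into $m=\lceil\sqrt\ell\,\rceil$ groups of size $O(\sqrt\ell)$. Create a vertex for each group and each assignment to its variables that satisfies it. Join vertices of different groups when their assignments agree on shared variables.

This graph has $N=2^{O(\sqrt\ell)}$ vertices, and it has an $m$-clique exactly when the formula is satisfiable. The resulting ring has $n=2^{O(\sqrt\ell)}$ nodes. An algorithm as in (b) would therefore decide satisfiability in time $2^{O(\ell^{1-\varepsilon/2})}$, contrary to SH. ∎

If the threshold problem on range-two rings were NP-hard, the algorithm of Section III-C would decide satisfiability in quasi-polynomial time. Under SH, the problem is therefore neither in P nor NP-hard.

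## V. An Example with Many Optimal Leader Sets

The difference between ranges one and two can also be seen without complexity assumptions. Suppose that four link weights are unknown, and that we want a list of leader sets containing an optimum for all values of those weights.

In an ordinary ring, $n^8$ sets suffice. For each unknown link, fix the two consecutive leaders that enclose it. The other segments do not involve the unknown weights, so one placement of the remaining leaders is best for all their values. In a two-lane ring, no list of polynomial size suffices.

**Theorem 4.** For every $m\ge2$ and $N\ge2^m$, there is a two-lane ring with $k=2^{\Theta(m)}$ and $n=2^{O(m)}N^3$ that has the following property. There are at least $(N/2)^m=n^{\Omega(\log k)}$ weightings that agree outside four fixed links, such that no leader set is optimal for two of them.

*Proof.* Apply Proposition 3 to the complete graph on $N$ vertices. The objective $F$ has at least $(N/2)^m$ zeros, with distinct values of $P$. Let $y$ be one of these values, attained at the zero $s^y$.

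Double all tables $f_i$ and all coefficients $\rho_i$. Append a variable with domain $\{y\}$ and coefficient $d=1$, followed by a variable with domain $\{0\}$ and $d=0$. Give both variables zero tables, and give both new steps $\rho=1$. The new objective is
$$2(F+P^2)+2y^2-(P+y)^2=2F+(P-y)^2.$$
It is nonnegative, and its only zero is $s^y$.

Apply Sections IV-B and IV-C, using the same $h$, $q$, and $\eta$ for all $y$. The weights $\omega_j$, the function $\psi$, and hence the translation $\tau$ do not depend on $y$. Only two of the sets $T_j$ depend on $y$, and both are singletons. A singleton $T_j$ affects only the two links that join $Y_j$ to the rest of the network. The networks thus agree outside four links.

By Propositions 4 and 5, for small $\eta$ every optimal leader set of the network for $y$ encodes $t(s^y)$. If $y\ne y'$, then $s^y$ and $s^{y'}$ differ at some original variable $i$. The optimal sets for $y$ and $y'$ therefore use different nodes of $Y_{2i-1}$. ∎

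## VI. Conclusion

We have shown that second-neighbor links separate paths from rings in exact leader selection for fast convergence, provided that FPT $\ne$ W[1]. Paths remain solvable in polynomial time, while rings become W[1]-hard. Rings can still be solved with exponent $O(\log k)$, and under SH this exponent cannot be replaced by any smaller power of $\log k$.

The hard instances use widely varying weights and very small differences in convergence rate. They do not exclude efficient approximation, or exact algorithms for polynomially bounded weights. Whether the ring problem remains hard for such weights is a natural next question.

## Appendix

We show that threshold problems suffice for exact optimization. Every rate lies in $[0,2^{\nu+3}]$. For two leader sets with grounded Laplacians $L_{ff}$ and $L'_{ff}$, the difference of their rates is an eigenvalue of
$$L_{ff}\otimes I-I\otimes L'_{ff}.$$
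This is a symmetric integer matrix of order less than $n^2$ and norm at most $2^{\nu+3}$. The product of its nonzero eigenvalues is a nonzero integer. Hence distinct rates differ by at least $\delta=2^{-(\nu+3)n^2}$.

Start with $\lambda_-=-1$ and $\lambda_+=2^{\nu+3}$, and bisect. Throughout, maintain a leader set with rate above $\lambda_-$, while no leader set has rate above $\lambda_+$. After $O(\nu n^2)$ threshold problems, we have $\lambda_+-\lambda_-<\delta$, and the stored set is optimal. Every threshold used has $O(\nu n^2)$ bits.
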